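# Sharp Limits on the Jumping Distance of Reversible Mixture Proposals for Product Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how far the reversible mixture of $t$ proposals of Tran, Pitt and Kohn (2013) can be improved, in expected squared jumping distance, by better fitting and tuning. The target has $d$ independent coordinates with a common bounded, sub-Gaussian density of unit variance, and the proposal correlations are nonnegative. We identify a critical rate $R_*$, which is positive unless the target is normal. With $e^{Rd}$ components and $R>R_*$, the best jumping distance is asymptotically $2d$, as for exact sampling. For $R<R_*$ it is $O(\sqrt d)$, whatever the parameters of the mixture. If the components also satisfy a scale condition, it is $O(1)$, the order of random walk Metropolis. If in addition the correlation is drawn uniformly, as in the original implementation, it is $O(1/d)$. All three orders are attained for $0<R<R_*$ when $R_*$ and the Fisher information are finite. The upper bounds limit the effective sample size under arbitrary two-chain adaptation from a stationary start.

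**Keywords.** Adaptive sampling; Hypercontractivity; Markov chain Monte Carlo; Mixture proposals; Optimal scaling; Squared jumping distance.

## 1 Introduction

Suppose that a mixture of multivariate $t$ densities has been fitted to a high dimensional target. Independent proposals from the mixture are rarely accepted unless the fit is very good. Tran, Pitt and Kohn (2013), henceforth TPK, address this in their adaptive correlated Metropolis-Hastings (ACMH) sampler. They select a component given the current state and make an autoregressive move that is reversible for that component. The mixture is refitted from a separate trial chain, and the number of components is chosen automatically. One might expect efficiency to rise steadily, from that of a random walk to that of exact sampling, as components are added. This article shows that it does not for the product targets of Section 2.2.

Our first contribution is a set of upper bounds on the jumping distance. They hold for all mixtures with at most $e^{Rd}$ components, where $R$ is below an explicit rate $R_*$, and all correlations $\rho\in[0,1)$. Section 3 shows that the acceptance rate is then exponentially small in $(1-\rho)d$. For components on the scale of the target, this rules out any gain in order over a random walk. For arbitrary components it leads to the bound $C\sqrt d$.

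Our second contribution is to show, in Section 4, that the bounds are attained when $R_*$ and the Fisher information are finite. In particular, the order $\sqrt d$ is reached at every positive rate $R$, by mixtures whose components each have one very long axis. The optimal order therefore stays at $\sqrt d$ throughout $0<R<R_*$, and jumps to $d$ for $R>R_*$.

Our third contribution carries the upper bounds over to two-chain adaptation. They limit the effective sample size of a stationary main chain, however often the mixture is refitted. Section 5 evaluates $R_*$ for skew normal coordinates.

Roberts, Gelman and Gilks (1997) show that optimally scaled random walk Metropolis has a squared jumping distance of order one on smooth product targets. This is our benchmark.

Cotter et al. (2013) describe the preconditioned Crank-Nicolson proposal, which is the case of one normal component. Hairer, Stuart and Vollmer (2014) and Kim and Rao (2026) give conditions under which it has a dimension-free spectral gap, and Norton and Fox (2016) and Pitt (2026) study its tuning. Kamatani (2018) analyzes a heavy-tailed version. These analyses use a single reference distribution. We optimize over all references with up to exponentially many components.

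Lee, Shen and Tian (2021), Brown and Jones (2022) and Andrieu et al. (2024) prove limits on the speed of accept-reject samplers. The closest such result is that of Pozza and Zanella (2024). They show that, on smooth strongly log-concave targets, choosing among many random walk candidates gains at most a factor polylogarithmic in the number of candidates and the dimension. Their algorithms differ from ours, and a bound of that form says nothing when the number of choices is exponential in $d$. Our bounds do not grow with the number of components below the critical rate.

Wyner (1975) and Han and Verdú (1993) show that mutual information governs the size of a mixture that approximates a product distribution. The form of $R_*$, and our construction above it, come from their soft covering idea. Ma, Wu and Yang (2024) study approximation by finite normal location mixtures. Approximation bounds alone do not limit correlated moves, whose purpose is to work when the approximation is poor.

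## 2 The sampling framework

### 2.1 Reversible mixture samplers

Let $\pi$ be a target density on $\mathbb R^d$, and let
$$
g(x)=\sum_{k=1}^G\omega_k\zeta_k(x),\qquad \zeta_k(x)=t_d(x;\mu_k,\Sigma_k,\nu_k),\qquad w=\pi/g .
$$
Each $\Sigma_k$ is positive definite and $0<\nu_k\le\infty$, with $\nu_k=\infty$ denoting a normal component. Put $Q_k(x)=(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k)$. The transition density of TPK for component $k$ is
$$
T_k(z|x;\rho)=t_d\Big(z;\ \mu_k+\rho(x-\mu_k),\ (1-\rho^2)\frac{\nu_k+Q_k(x)}{\nu_k+d}\Sigma_k,\ \nu_k+d\Big).
$$

**Definition 1 (Mixture sampler).** Fix $\delta\in[0,1]$ and probability measures $\Lambda_1,\dots,\Lambda_G$ on $[0,1)$. From the state $x$, a *mixture sampler* proceeds as follows.

1. With probability $\delta$, take an *independent step*: draw $z\sim g$.
2. Otherwise take a *correlated step*: select $k$ with probability $\omega_k\zeta_k(x)/g(x)$, draw $\rho\sim\Lambda_k$, and draw $z\sim T_k(\cdot|x;\rho)$.
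3. Accept $z$ with probability $\min\{1,w(z)/w(x)\}$.

TPK take each $\Lambda_k$ to be uniform. The squared jumping distance of a $\pi$-invariant kernel $P$ is
$$
J(P)=\iint|z-x|^2\,\pi(dx)P(x,dz).
$$
This is $d$ times the coordinate average that TPK use as a performance measure.

**Definition 2 (Regular mixture).** Fix a constant $K\ge2$. A mixture is *regular* if, for every $k$,
$$
|\mu_k|^2\le Kd,\qquad \operatorname{tr}\Sigma_k\le Kd,\qquad (1+\nu_k/d)\,\Sigma_k\succeq K^{-1}I .
$$
The last condition is void for normal components.

### 2.2 The target and its critical rate

**Assumption 1.** The target is $\pi(x)=\prod_{i=1}^dp(x_i)$. The density $p$ is bounded, has mean 0 and variance 1, and satisfies $\int e^{ax^2}p(x)\,dx<\infty$ for some $a>0$.

This assumption is in force throughout. We say that $p$ has *finite Fisher information* if $\sqrt p$ is locally absolutely continuous with a square integrable derivative. Let $h=-\int p\log p$, which is finite, and let $h_0$ be the entropy of the standard normal density $\phi$.

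**Definition 3 (Critical rate).** A *representation* of $p$ is a random pair $(M,S)\in\mathbb R\times(0,\infty)$ such that $X=M+SN$ has density $p$, where $N$ is standard normal and independent of $(M,S)$. The *critical rate* is
$$
R_*=h-h_0-\ell_*,\qquad \ell_*=\sup\mathbb E\log S,
$$
where the supremum is over all representations and $\sup\emptyset=-\infty$.

Thus $R_*$ is the infimum of the mutual information between $X$ and $(M,S)$.

**Lemma 1 (Properties of the critical rate).**

(i) $R_*>0$ unless $p$ is normal.

(ii) For every real $\ell>\ell_*$ there are an integer $r\ge1$ and bounded 1-Lipschitz functions $f_1,\dots,f_r$ with the following property. If a random pair $(M,S)\in\mathbb R\times(0,\infty)$, independent of $N$, satisfies
$$
\mathbb ES^2\le6,\qquad \Big|\mathbb Ef_j(M+SN)-\int f_jp\Big|\le\frac2r\quad(j\le r),
$$
then $\mathbb E\log S<\ell$.

### 2.3 Main results

Let $J_d(R)$ be the supremum of $J(P)$ over all mixture samplers with $G\le e^{Rd}$. Let $J_d^{\rm reg}(R)$ be the supremum when the mixture must be regular. Let $J_d^{\rm unif}(R)$ be the supremum when it must be regular and every $\Lambda_k$ is uniform.

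The constants $c,C>0$ depend only on $p$, $R$ and $K$, and may change from line to line. Bounds involving them hold for all $d\ge d_0(p,R,K)$. The Appendix contains the proofs.

**Theorem 1 (Optimal jumping distance).** Suppose that Assumption 1 holds.

(i) If $0\le R<R_*$, then
$$
J_d(R)\le C\sqrt d,\qquad J_d^{\rm reg}(R)\le C,\qquad J_d^{\rm unif}(R)\le C/d .
$$

(ii) If $p$ has finite Fisher information, then $J_d^{\rm reg}(R)\ge c$ and $J_d^{\rm unif}(R)\ge c/d$ for all $R\ge0$. If also $R_*<\infty$, then $J_d(R)\ge c\sqrt d$ for all $R>0$.

(iii) If $R>R_*$, then each of the three suprema equals $(2-o(1))d$.

When $R_*$ and the Fisher information are finite, the orders are as follows.

| Class of samplers | $0<R<R_*$ | $R>R_*$ |
|---|---|---|
| Arbitrary mixture and correlations | $\sqrt d$ | $d$ |
| Regular mixture, arbitrary correlations | $1$ | $d$ |
| Regular mixture, uniform correlations | $1/d$ | $d$ |

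In two-chain adaptation the kernels are determined by the trial chain. Conditionally on that chain, the main chain is a time-inhomogeneous Markov chain. Let $\bar X_n$ be the average of its first $n$ states. Define the effective sample size as ${\rm ESS}_n=d/\mathbb E|\bar X_n|^2$, which equals $n$ for exact independent sampling.

**Theorem 2 (Two-chain adaptation).** Suppose that Assumption 1 holds. Suppose that, conditionally on the trial chain, $X_1\sim\pi$ and the transitions $P_2,\dots,P_n$ are mixture samplers with $J(P_i)\le\bar J$, for a constant $\bar J$. Then
$$
{\rm ESS}_n\le1+\frac{(n-1)\bar J}{2d}.
$$
In particular, if every mixture has at most $e^{Rd}$ components and $R<R_*$, then ${\rm ESS}_n-1$ is at most $Cn/\sqrt d$, $Cn/d$ and $Cn/d^2$ in the three classes, respectively.

## 3 Upper bounds below the critical rate

### 3.1 The acceptance rate

The *flow* of a sampler is the sub-probability distribution of accepted pairs $(x,z)$ in stationarity. The flow $F_I$ of the independent step has density $\min\{\pi(x)g(z),\pi(z)g(x)\}$.

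For the correlated step we use the latent scale representation in the proof of Lemma 4 of TPK. Let $\theta=(k,\lambda,\rho)$ have the distribution $\Gamma$ under which $k$ has probability $\omega_k$ and, given $k$, the variables $\lambda\sim{\rm IG}(\nu_k/2,\nu_k/2)$ and $\rho\sim\Lambda_k$ are independent. For a normal component, $\lambda=1$. Put
$$
\gamma_\theta=N(\mu_k,\lambda\Sigma_k),\qquad T_\theta(x,\cdot)=N\big(\mu_k+\rho(x-\mu_k),(1-\rho^2)\lambda\Sigma_k\big),\qquad \pi_\theta=w\gamma_\theta .
$$
The flow of the correlated step is $\int F_\theta\,\Gamma(d\theta)$, where
$$
F_\theta(dx,dz)=\gamma_\theta(dx)\,T_\theta(x,dz)\min\{w(x),w(z)\}. \tag{1}
$$
Each $F_\theta$ is symmetric, and
$$
F_\theta(dx,dz)\le\pi_\theta(dx)T_\theta(x,dz),\qquad \int\pi_\theta\,\Gamma(d\theta)=\pi. \tag{2}
$$
We write $\|\cdot\|$ for the total mass of a measure.

**Lemma 2 (A set that every component misses).** Let $0\le R<R_*$. There is $\varepsilon>0$ such that, for all large $d$ and every mixture with $G\le e^{Rd}$, some set $D\subset\{|x|^2\le2d\}$ satisfies
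$$
\pi(D^c)\le e^{-\varepsilon d},\qquad \gamma_\theta(D)\le e^{-\varepsilon d}\quad\text{for all }\theta .
$$

A normal autoregression tends to leave any set that is rare under its invariant distribution. Since the target is concentrated on $D$, this forces rejections.

**Lemma 3 (Acceptance rate).** In the setting of Lemma 2, $\|F_I\|\le2e^{-\varepsilon d}$ and
$$
F_\theta(D\times D)\le e^{-\varepsilon(1-\rho)d/2}\,\|\pi_\theta\| . \tag{3}
$$
The flow of the correlated step has mass at most $2e^{-\varepsilon d}$ outside $D\times D$. Hence a correlated step with a fixed $\rho$ has stationary acceptance rate at most $3e^{-\varepsilon(1-\rho)d/2}$.

### 3.2 The length of accepted jumps

Lemma 3 confines useful correlations to $1-\rho=O(1/d)$. A regular component then proposes jumps of length $O(1)$. A component with a large scale matrix can still propose long jumps, and the next lemma limits their contribution. It uses the fact that both ends of an accepted jump usually lie near the sphere $|x|^2=d$. Put $u(x)=\big||x|^2-d\big|/\sqrt d$.

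**Lemma 4 (Jumps within a thin shell).** If $1-\rho\le d^{-1/2}$ and $D\subset\{|x|^2\le2d\}$, then
$$
\int_{D\times D}|z-x|^2\,F_\theta(dx,dz)\le C\sqrt d\int\{1+u(x)^2\}\,\pi_\theta(dx),
$$
where $C$ is an absolute constant.

### 3.3 The other steps of the ACMH sampler

The full ACMH sampler has three further moves. It draws from a heavy-tailed density $g_0$ that forms part of the invariant mixture. It updates blocks of about ten coordinates from the conditional densities of the components. It also takes random walk steps with covariance $2.38^2\widetilde\Sigma_k/d$, where $\widetilde\Sigma_k$ is the covariance or scale matrix of a component selected from the state.

**Corollary 1 (The ACMH sampler).** Let $0\le R<R_*$. Suppose that:

- $g_0$ is a $t$ mixture, as in the default setting of TPK;
- the whole invariant mixture is regular and has at most $e^{Rd}$ components;
- blocks are chosen independently of the state and have expected size at most $K$;
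- $\operatorname{tr}\widetilde\Sigma_k\le Kd$ for all $k$.

Then one ACMH iteration started from $\pi$ has expected squared jump at most $C$.

## 4 Constructing mixtures that attain the bounds

The constructions use normal components. Flow densities converge pointwise as the degrees of freedom tend to infinity. By Fatou's lemma, Theorem 1 is therefore unchanged if every $\nu_k$ must be finite.

**Lemma 5 (One normal component).** Suppose that $p$ has finite Fisher information and $e^{-2/d}\le\rho\le e^{-1/d}$. For $m\le d$, the correlated step with target $p^{\otimes m}$ and $g=\phi^{\otimes m}$ has stationary acceptance rate at least $c$. For $m=d$ it has $J\ge c$.

**Lemma 6 (Components with one long axis).** Suppose that $p$ has finite Fisher information, $R_*<\infty$ and $R>0$. Some normal mixture with at most $e^{Rd}$ components gives a correlated step with $\rho=e^{-1/d}$ and $J\ge c\sqrt d$.

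In this construction each component has variance of order $d^{3/2}$ along a random direction. A step with $1-\rho\approx1/d$ then moves a squared distance of order $\sqrt d$ along that direction. Only a fraction of order $d^{-1/2}$ of each long axis lies near the target. The same factor appears in $g$ at both ends of the jump, so it cancels in the acceptance ratio.

The last lemma is the standard soft covering argument, in the form given by Cuff (2013). We include a proof because we need regular components.

**Lemma 7 (Soft covering).** If $R>R_*$, there are regular normal mixtures with at most $e^{Rd}$ components such that $\int|g-\pi|\to0$.

## 5 Skew normal targets

Let $X$ have the skew normal density $2\phi(x)\Phi(\alpha x)$ with $\alpha>0$. After standardization it satisfies Assumption 1 and has finite Fisher information. Standardization does not change $R_*$.

The usual construction $X=(\alpha|N_0|+N)/\sqrt{1+\alpha^2}$, with $N_0$ and $N$ independent standard normals, is a representation with $S=(1+\alpha^2)^{-1/2}$. No representation gives positive probability to larger values of $S$, because the density is at most a constant times $e^{-(1+\alpha^2)x^2/2}$ for $x<0$. Since $\mathbb EX^2=1$, the entropy is $h_0-\mathbb E\log\{2\Phi(\alpha X)\}$. Therefore
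$$
R_*=\tfrac12\log(1+\alpha^2)-\mathbb E\log\{2\Phi(\alpha X)\}.
$$
For $\alpha=1$, the variable $\Phi(X)$ has density $2t$ on $(0,1)$, so
$$
R_*=\tfrac12(1-\log2)\approx0.1534 .
$$
This target is smooth and strongly log-concave, with condition number at most 2. Yet regular mixtures with $e^{0.15d}$ components cannot exceed the jumping distance of an optimal random walk by more than a constant factor. With $e^{0.16d}$ components they asymptotically match that of exact sampling.

## 6 Discussion

For non-normal targets satisfying Assumption 1, and regular mixtures of polynomial size, the order of the jumping distance is set by the correlation and not by the fit. One normal component with $\rho=e^{-1/d}$ is optimal up to a constant. Every such mixture with uniform $\rho$ is worse by a factor of order at least $d$. The results extend to affine images of product targets, with distance and regularity measured in standardized coordinates. They do not conflict with the simulations of TPK, whose test densities are non-normal in only a few directions.

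The results have several limits. Lemma 6 concerns jumping distance, and we do not claim a matching effective sample size. The constructions use knowledge of $p$, and a fitting algorithm need not find them. We have not determined the order at $R=R_*$, or the order for irregular mixtures of subexponential size. Blocks of size proportional to $d$ are not covered. Negative correlations are excluded because, for symmetric $p$, reflection through the origin gives long jumps without exploring the target.

## Appendix

We use two facts repeatedly. First, let $F$ be a measure on pairs whose marginals are both at most $\pi$. Since $\int|x|^4\,\pi(dx)\le Cd^2$, the Cauchy-Schwarz inequality gives
$$
\int|z-x|^2\,dF\le Cd\,\|F\|^{1/2}. \tag{4}
$$

Second, every mixture sampler is a positive self-adjoint operator on $L^2(\pi)$, by the argument of Rudolf and Ullrich (2013). Independent sampling and each $T_\theta$ with $\rho\ge0$ are positive operators. The identity
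$$
\min\{w(x),w(z)\}=\int_0^\infty 1\{w(x)>t\}\,1\{w(z)>t\}\,dt \tag{5}
$$
then shows that the flow defines a nonnegative quadratic form, and rejections add a nonnegative diagonal term. In particular, $J(P)\le2d$.

**Proof of Lemma 1.** Suppose that $\mathbb ES_n^2\le6$, that $M_n+S_nN$ converges weakly to $p$, and that $\liminf\mathbb E\log S_n\ge\ell$ for a real $\ell$. We claim that some representation has $\mathbb E\log S\ge\ell$.

The sequence $S_n$ is tight, and hence so is $M_n$. A subsequence of $(M_n,S_n)$ converges weakly to a pair $(M,S)\in\mathbb R\times[0,\infty)$ with $M+SN\sim p$. For each $t>0$, the variables $\max(\log S_n,-t)$ are uniformly integrable, so $\mathbb E\max(\log S,-t)\ge\ell$. Letting $t\to\infty$ gives $\mathbb E\log S\ge\ell$. In particular $S>0$ almost surely, which proves the claim.

(i) We may assume $\ell_*>-\infty$. Representations have $\mathbb ES^2\le1$, so the claim shows that $\ell_*$ is attained. Thus $R_*$ is the mutual information of some representation. If it is zero, then $X$ is independent of $(M,S)$, and so $X$ is normal.

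(ii) Take a countable convergence-determining family $(f_j)$ of bounded 1-Lipschitz functions. If the assertion failed for every $r$, the claim would give a representation with $\mathbb E\log S\ge\ell>\ell_*$, which is impossible. ∎

**Proof of Lemma 2.** Choose $\kappa>0$ with $R+4\kappa<R_*$, and put $\ell=h-h_0-R-4\kappa>\ell_*$. Take $r$ and $f_1,\dots,f_r$ from Lemma 1. Let $B$ be the set of $x$ such that
$$
|x|^2\le2d,\qquad \pi(x)\le e^{-(h-\kappa)d},\qquad \Big|\frac1d\sum_if_j(x_i)-\int f_jp\Big|\le\frac1r\quad(j\le r).
$$
Under $p$, the variable $X^2$ has an exponential moment, and $\log p(X)$ is integrable and bounded above. Chernoff's bound therefore gives $\pi(B^c)\le Ce^{-cd}$.

*Step 1: normal distributions with a large determinant miss $B$.* Put $t=2/\kappa$ and $\varepsilon_1=1/(2r^2t)$. We show that any $\gamma=N(\mu,\Sigma)$ with $\gamma(B)>e^{-\varepsilon_1d}$ satisfies
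$$
\log\det\Sigma<2(\ell+\kappa)d. \tag{6}
$$
By Markov's inequality,
$$
e^{-d/t}\le\gamma(|x|^2\le2d)\le e^{d/t}\int e^{-|x|^2/(2t)}\gamma(dx)\le e^{d/t}\det(I+\Sigma/t)^{-1/2}.
$$
Hence $\log\det(I+\Sigma/t)\le4d/t$. Obtain $\Sigma'$ from $\Sigma$ by replacing each eigenvalue by its minimum with $t$. For $s>0$ we have $\min(s,1)\le\log(1+s)/\log2$ and $\log^+s\le\log(1+s)$. It follows that
$$
\operatorname{tr}\Sigma'\le\frac{4d}{\log2}\le6d,\qquad \log\det\Sigma\le\log\det\Sigma'+2\kappa d. \tag{7}
$$

Since $\gamma$ is a location mixture of the distributions $N(y,\Sigma')$, one of these gives $B$ probability greater than $e^{-\varepsilon_1d}$. Fix that $y$. The Gaussian concentration inequality states that an $L$-Lipschitz function of a standard normal vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$. Under $N(y,\Sigma')$ it applies to $\pm d^{-1}\sum_if_j(x_i)$ with $L^2=t/d$. For $s=1/r$ the bound is $e^{-\varepsilon_1d}$. So the mean of each of these averages is within $2/r$ of $\int f_jp$.

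Now let $i$ be uniform on $\{1,\dots,d\}$ and put $(M,S)=(y_i,\sqrt{\Sigma'_{ii}})$. This pair satisfies the conditions of Lemma 1(ii). By Hadamard's inequality,
$$
\log\det\Sigma'\le\sum_i\log\Sigma'_{ii}<2\ell d .
$$
Together with (7), this proves (6).

*Step 2: normal distributions with a small determinant cover little of $B$.* Define $\lambda_k$ by $\log\det(\lambda_k\Sigma_k)=2(\ell+\kappa)d$, and let
$$
E_k=\{x:Q_k(x)\le\lambda_k(1+2\kappa)d\}.
$$
The density of $N(\mu_k,\lambda_k\Sigma_k)$ is at least $e^{-(h_0+\ell+2\kappa)d}$ on $E_k$. So $E_k$ has volume at most $e^{(h-R-2\kappa)d}$, and $\pi(B\cap E_k)\le e^{-(R+\kappa)d}$. The set $D=B\setminus\bigcup_kE_k$ therefore has
$$
\pi(D^c)\le Ce^{-cd}+e^{-\kappa d}.
$$
If $\lambda\ge\lambda_k$, Step 1 gives $\gamma_\theta(D)\le e^{-\varepsilon_1d}$. If $\lambda<\lambda_k$, then
$$
\gamma_\theta(D)\le\gamma_\theta(E_k^c)\le\mathbb P\{\chi^2_d>(1+2\kappa)d\}\le e^{-cd}.
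$$
None of the constants depends on the mixture, so the lemma holds for small enough $\varepsilon$. ∎

**Proof of Lemma 3.** Bound the density of $F_I$ by $\pi(z)g(x)$ for $x\in D$, and by $\pi(x)g(z)$ otherwise. This gives $\|F_I\|\le g(D)+\pi(D^c)\le2e^{-\varepsilon d}$.

Nelson's (1973) hypercontractive inequality states that the normal autoregressive operator with correlation $\sqrt\rho$ is a contraction from $L^{1+\rho}(\gamma_\theta)$ to $L^2(\gamma_\theta)$. This operator is self-adjoint and its square is $T_\theta$. Applying it to an indicator gives the usual small-set bound
$$
\int_E\gamma_\theta(dx)T_\theta(x,E)\le\gamma_\theta(E)^{2/(1+\rho)}\le\gamma_\theta(E)^{1+(1-\rho)/2}.
$$
Take $E=D_t=D\cap\{w>t\}$. By (1), (5) and Lemma 2,
$$
F_\theta(D\times D)\le e^{-\varepsilon(1-\rho)d/2}\int_0^\infty\gamma_\theta(D_t)\,dt\le e^{-\varepsilon(1-\rho)d/2}\|\pi_\theta\|.
$$
By symmetry and (2), the flow outside $D\times D$ has mass at most $2\pi(D^c)$. The last assertion follows by integrating (3) over $\Gamma$. ∎

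**Proof of Lemma 4.** Put $s=1-\rho$, $b=s\mu_k$ and $A=\{(1-\rho^2)\lambda\Sigma_k\}^{1/2}$. For a pair $(x,z)$, define the forward and backward innovations $\xi$ and $\xi'$ by
$$
z-x=-sx+b+A\xi,\qquad x-z=-sz+b+A\xi'. \tag{8}
$$
Under $T_\theta(x,\cdot)$, the vector $\xi$ is standard normal. Let
$$
\beta=\{b^\top(A^2+I)^{-1}b\}^{1/2},\qquad y=(A^2+I)^{-1}b/\beta,\qquad e(x)=Ax/|Ax|,
$$
with $0/0=0$. Then $\langle y,b\rangle=\beta$ and $|Ay|^2+|y|^2\le1$. Define
$$
L(x,z)=2+u(x)+|\langle Ay,\xi\rangle|+|\langle e(x),\xi\rangle| .
$$
Since $F_\theta$ is symmetric, we may restrict the integral to pairs with $L(z,x)\le L(x,z)$, at the cost of a factor of 2. Write $L=L(x,z)$.

*Step 1: a pointwise bound.* For such a pair in $D\times D$, both $u(x)$ and $u(z)$ are at most $L$. Add the equations in (8) and take the inner product with $y$. This gives
$$
2\beta=s\langle y,x+z\rangle-\langle Ay,\xi\rangle-\langle Ay,\xi'\rangle\le2\sqrt2+2(L-2).
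$$
Hence $\beta\le L$, and the Cauchy-Schwarz inequality gives $|\langle z,b\rangle|\le L(|Az|+\sqrt{2d})$. By the second equation in (8),
$$
\langle z,z-x\rangle=s|z|^2-\langle z,b\rangle-|Az|\langle e(z),\xi'\rangle\le2\sqrt d+L\sqrt{2d}+2L|Az| .
$$
Now $|z-x|^2=2\langle z,z-x\rangle+|x|^2-|z|^2$ and $|x|^2-|z|^2\le2L\sqrt d$. Since $L\ge2$, we obtain
$$
|z-x|^2\le4L|Az|\,1\{u(z)\le L\}+7L\sqrt d. \tag{9}
$$

*Step 2: integration over the proposal.* Fix $x$, and regard $z$ and $L$ as functions of the standard normal vector $\xi$. Then $\mathbb EL^2\le C\{1+u(x)^2\}$. The function $H(\xi)=|z|^2-d$ is quadratic, with $\nabla H=2Az$.

We use a weighted form of the rotation argument of Kane (2011). Let $\tilde\xi$ be an independent copy of $\xi$, and put $\xi_\varphi=\xi\cos\varphi+\tilde\xi\sin\varphi$. For each $\varphi$, the pair $(\xi_\varphi,d\xi_\varphi/d\varphi)$ has the distribution of $(\xi,\tilde\xi)$. Also $L(\xi_\varphi)\le\bar L$, where $\bar L=L(\xi)+L(\tilde\xi)$. The conditional mean of $|\langle\nabla H(\xi),\tilde\xi\rangle|$ given $\xi$ is a constant multiple of $|Az|$. Integrating over one period of $\varphi$ therefore gives
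$$
\mathbb E\big[L|Az|\,1\{u(z)\le L\}\big]\le C\,\mathbb E\Big[\bar L\int\Big|\frac{d}{d\varphi}H(\xi_\varphi)\Big|\,1\big\{|H(\xi_\varphi)|\le\bar L\sqrt d\big\}\,d\varphi\Big].
$$
The map $\varphi\mapsto H(\xi_\varphi)$ is a trigonometric polynomial of degree at most two. Unless it is constant, it takes each value at most four times in a period. So the inner integral is at most $8\bar L\sqrt d$.

The right side of (9) thus has expectation at most $C\sqrt d\{1+u(x)^2\}$. The lemma follows from the first relation in (2). ∎

**Proof of Lemma 5.** Let $f=\sqrt{p/\phi}$. Since $f'\sqrt\phi=(\sqrt p)'+x\sqrt p/2$, the quantity $I_0=\int(f')^2\phi$ is finite. The coefficients $\hat f_j$ of $f$ in the orthonormal Hermite basis satisfy $\sum\hat f_j^2=1$ and $\sum j\hat f_j^2=I_0$.

Let $a(x,z)$ be the joint density of the stationary state and the proposal. The autoregression multiplies the $j$th Hermite polynomial by $\rho^j$. By Jensen's inequality,
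$$
\iint\sqrt{a(x,z)a(z,x)}\,dx\,dz=\Big(\sum_j\rho^j\hat f_j^2\Big)^m\ge\rho^{mI_0}\ge e^{-2I_0}.
$$
The acceptance rate is $\iint\min\{a(x,z),a(z,x)\}$. By the Cauchy-Schwarz inequality it is at least $e^{-4I_0}/2$.

For $m=d$, the proposal satisfies $|z-x|\le1$ with probability at most $\mathbb P\{(1-\rho^2)\chi_d^2\le1\}$, since a noncentral chi-squared variable is stochastically larger than a central one. This probability tends to zero because $(1-\rho^2)d\ge2-o(1)$. Hence $J\ge c$. ∎

**Proof of Lemma 6.** Fix a representation with $\mathbb E\log S>-\infty$, and put $\sigma^2=\mathbb ES^2$. Both $M$ and $S$ have finite fourth moments because $X$ does. Define
$$
C_0=1+|h|+|\mathbb E\log S|,\qquad m=\Big\lfloor d\min\Big(\frac12,\frac R{3C_0}\Big)\Big\rfloor,\qquad G=\lfloor e^{Rd}\rfloor,
$$
$$
a_d=(1-\rho^2)^{1/2},\qquad \tau_0=m^{-1/4}/10,\qquad V=\tau_0^2/a_d^2 .
$$
Note that $a_d$ is of order $d^{-1/2}$.

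*Step 1: a random mixture.* Draw $m$ independent copies $(M_i,S_i)$ of the representation, and an independent $U\sim N(0,I_m)$. With $\mathbf M=(M_i)$ and $\mathbf S=\operatorname{diag}(S_i)$, form the density
$$
\zeta=N\big(\mathbf M,\ \mathbf S(I+VUU^\top)\mathbf S\big)
$$
on $\mathbb R^m$. Let $\zeta_1,\dots,\zeta_G$ be independent copies of $\zeta$. Put $g_1=G^{-1}\sum_k\zeta_k$, $\pi_1=p^{\otimes m}$ and $w_1=\pi_1/g_1$. The mixture on $\mathbb R^d$ is $g=g_1\otimes\phi^{\otimes(d-m)}$.

For nonnegative numbers, $\min(ab,a'b')\ge\min(a,a')\min(b,b')$. By (1), the flow for $g$ therefore dominates the product of the flows of the two blocks. The second of these has mass at least $c$ by Lemma 5. So it suffices to show that the jumping distance $J_1$ of the first block satisfies $\mathbb EJ_1\ge c\sqrt m$.

Let $(\mathbf N,\mathbf N')$ be a pair of standard normal vectors with cross-covariance $\rho I_m$. Independently, let $(\tau,\tau')$ be a jointly normal pair of $N(0,V)$ variables with correlation $\rho$. Using the parameters of $\zeta_1$, put
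$$
Y=\mathbf M+\mathbf S(\mathbf N+\tau U),\qquad Y'=\mathbf M+\mathbf S(\mathbf N'+\tau'U).
$$
Given the mixture, this is a stationary autoregressive pair for $\zeta_1$. The components are exchangeable, so (1) gives
$$
\mathbb EJ_1=\mathbb E\big[|Y'-Y|^2\min\{w_1(Y),w_1(Y')\}\big]. \tag{10}
$$

*Step 2: the mixture has mass $O(a_d)$ near the target.* By Chebyshev's inequality, there is a constant $K_0>0$ such that $B_1=\{|x|^2\le m+K_0\sqrt m\}$ has $\pi_1(B_1^c)\le0.01$.

Given $\tau$ alone, the coordinates of $Y$ are independent copies of $M+S\sqrt{1+\tau^2}\,N$. They have second moment $1+\sigma^2\tau^2$ and fourth moment at most $C(1+\tau^2)^2$. Put $\tau_1=(2K_0/\sigma^2)^{1/2}m^{-1/4}$. For $|\tau|\ge\tau_1$, Chebyshev's inequality gives
$$
\mathbb P(Y\in B_1\mid\tau)\le\frac C{m\tau^4}+\frac Cm .
$$
The density of $\tau$ is at most $V^{-1/2}$. Hence, for some constant $C_1$,
$$
\mathbb E\,\zeta(B_1)\le V^{-1/2}\Big(2\tau_1+\frac C{m\tau_1^3}\Big)+\frac Cm\le C_1a_d . \tag{11}
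$$

*Step 3: long jumps with large weights at both ends.* Let
$$
\mathcal E=\{-\tau_0\le\tau\le-\tau_0/2,\ \ \tau_0/2\le\tau'\le\tau_0\}.
$$
We have $\tau_0/\sqrt V=a_d\le1$, and $\tau'$ given $\tau$ is $N(\rho\tau,\tau_0^2)$. Therefore $\mathbb P(\mathcal E)\ge ca_d$. For the rest of this step, condition on a value of $(\tau,\tau')$ in $\mathcal E$.

The vector $\mathbf N+\tau U$ is $N(0,(1+\tau^2)I_m)$ and is independent of $(\mathbf M,\mathbf S)$. Its Kullback-Leibler divergence from $N(0,I_m)$ is at most $m\tau_0^4/4$. By Pinsker's inequality, the distribution of $Y$ differs from $\pi_1$ by at most $0.01$ on every set.

The function $\tilde g=G^{-1}\sum_{k\ge2}\zeta_k$ is independent of $Y$. By (11),
$$
\mathbb E\,\pi_1\{x\in B_1:\tilde g(x)>100C_1a_d\pi_1(x)\}\le\frac{\mathbb E\,\tilde g(B_1)}{100C_1a_d}\le0.01 .
$$
So $\tilde g(Y)\le100C_1a_d\pi_1(Y)$ with probability at least $0.97$.

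For the remaining component we have $\zeta_1(Y)\le\prod_iS_i^{-1}$. Apply the law of large numbers, together with the comparison between the distribution of $Y$ and $\pi_1$. For large $d$, with probability at least $0.98$,
$$
\zeta_1(Y)\le e^{C_0m}\qquad\text{and}\qquad\pi_1(Y)\ge e^{-C_0m}.
$$
Since $2C_0m\le2Rd/3$, these inequalities imply $G^{-1}\zeta_1(Y)\le a_d\pi_1(Y)$ for large $d$. Thus
$$
w_1(Y)\ge\frac1{(100C_1+1)a_d}
$$
with probability at least $0.95$. The same argument applies to $Y'$.

Finally, the coordinates of $Y'-Y$ are independent copies of $S$ times an independent centered normal variable of variance $2(1-\rho)+(\tau'-\tau)^2\ge\tau_0^2$. So $|Y'-Y|^2\ge\sigma^2\tau_0^2m/2$ with probability at least $0.99$ for large $d$.

*Step 4: conclusion.* The bounds on $w_1(Y)$, $w_1(Y')$ and $|Y'-Y|^2$ hold together with conditional probability at least $0.89$, uniformly on $\mathcal E$. By (10),
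$$
\mathbb EJ_1\ge c\,a_d\cdot\frac{\tau_0^2m}{a_d}\ge c\sqrt m .
$$
Some realization of the mixture does at least as well as this average. ∎

**Proof of Lemma 7.** Choose a representation and a number $R'$ with $h-h_0-\mathbb E\log S<R'<R$. Let $\zeta=\bigotimes_{i\le d}N(M_i,S_i^2)$, where the $(M_i,S_i)$ are independent copies of the representation. Then $\mathbb E\zeta(x)=\pi(x)$ for almost all $x$.

Put $\zeta^\circ=\zeta\,1\{\zeta\le e^{R'd}\pi\}$. If $Y$ is drawn from $\zeta$, then $\log\{\zeta(Y)/\pi(Y)\}$ is a sum of $d$ independent, identically distributed terms with mean $h-h_0-\mathbb E\log S$. Hence $\eta_d=1-\mathbb E\int\zeta^\circ\to0$. Also $\operatorname{Var}\zeta^\circ(x)\le e^{R'd}\pi(x)^2$. The average $g$ of $G=\lfloor e^{Rd}\rfloor$ independent copies of $\zeta$ therefore satisfies
$$
\mathbb E\int|g-\pi|\le2\eta_d+(e^{R'd}/G)^{1/2}\to0 .
$$
Replace each component with $\sum_i(M_i^2+S_i^2)>2d$ by $N(0,I)$, so that the mixture is regular. Since $\mathbb E(M^2+S^2)=1$, the expected fraction of components replaced tends to zero. A suitable realization proves the lemma. ∎

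**Proof of Theorem 1.** (i) By Lemma 3 and (4), the independent step and the flow outside $D\times D$ contribute at most $Cde^{-\varepsilon d/2}$ to $J(P)$. It remains to bound the correlated flow on $D\times D$.

By (3) and (4), the part with $1-\rho>d^{-1/2}$ contributes at most $Cde^{-\varepsilon\sqrt d/4}$. By Lemma 4 and (2), the other part contributes at most
$$
C\sqrt d\int(1+u^2)\,d\pi=C\sqrt d\,\{1+\operatorname{Var}_p(X^2)\}.
$$
This proves the first bound.

Now let the mixture be regular. A draw from $T_k(\cdot|x;\rho)$ can be written as
$$
z-x=-(1-\rho)(x-\mu_k)+\{(1-\rho^2)\lambda\Sigma_k\}^{1/2}\xi,
$$
where $\xi$ is standard normal and, independently, $\lambda\sim{\rm IG}\big((\nu_k+d)/2,(\nu_k+Q_k(x))/2\big)$. For $x\in D$ we have $|x-\mu_k|^2\le Cd$. For $d\ge8$, regularity gives
$$
\mathbb E\lambda^2=\frac{(\nu_k+Q_k(x))^2}{(\nu_k+d-2)(\nu_k+d-4)}\le4\Big(1+\frac{K|x-\mu_k|^2}d\Big)^2\le C .
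$$
For a normal component $\lambda=1$. Since $\mathbb E|\Sigma_k^{1/2}\xi|^4\le3(\operatorname{tr}\Sigma_k)^2$, it follows that $\mathbb E|z-x|^4\le C(1-\rho)^2d^2$.

Let $F_{k,\rho}$ be $F_\theta$ integrated over $\lambda$. Its density is at most $w(x)\zeta_k(x)T_k(z|x;\rho)$. The Cauchy-Schwarz inequality and (3) give
$$
\int_{D\times D}|z-x|^2\,dF_{k,\rho}\le C(1-\rho)d\,e^{-\varepsilon(1-\rho)d/4}\int w\zeta_k .
$$
We have $\sum_k\omega_k\int w\zeta_k=1$. The function $(1-\rho)d\,e^{-\varepsilon(1-\rho)d/4}$ is at most $4/\varepsilon$, and its integral over $[0,1)$ is at most $16/(\varepsilon^2d)$. This proves the second and third bounds.

(ii) The standard normal density is a regular mixture, so Lemma 5 gives $J_d^{\rm reg}(R)\ge c$. The jumping distance is linear in the distribution of $\rho$, and the interval in Lemma 5 has length at least $c/d$. This gives $J_d^{\rm unif}(R)\ge c/d$. The last assertion is Lemma 6.

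(iii) Take $g$ from Lemma 7 and $\delta=1$. With uniform $\Lambda_k$, this sampler belongs to all three classes. Its flow dominates $(\pi\wedge g)\otimes(\pi\wedge g)$. The difference between $\pi\otimes\pi$ and this product is a nonnegative measure of mass $o(1)$, so (4) gives $J\ge2d-o(d)$. Positivity gives $J\le2d$ for every mixture sampler. ∎

**Proof of Theorem 2.** The argument is of Cramér-Rao type. Condition on the trial chain. Let $f(x)=x$, and let the kernels act on each coordinate of a vector-valued function. By positivity, $v_i=(I+P_i)^{-1}f$ is well defined in $L^2(\pi)$. Define the martingale
$$
W_j=X_1+\sum_{i=2}^j\{v_i(X_i)-P_iv_i(X_{i-1})\}.
$$
We claim that $\mathbb E(W_j|X_j)=X_j$. This is clear for $j=1$. If it holds for $j-1$, the Markov property and reversibility give
$$
\mathbb E(W_j|X_j)=P_jf(X_j)+(I-P_j^2)v_j(X_j)=f(X_j).
$$
Thus $\mathbb E\langle W_n,X_j\rangle=d$ for every $j\le n$, and so $\mathbb E\langle W_n,\bar X_n\rangle=d$.

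The martingale increments are orthogonal, and $\langle f,(I-P_i)f\rangle_\pi=J(P_i)/2$. Using positivity again,
$$
\mathbb E|W_n|^2=d+\sum_{i=2}^n\big\langle f,(I-P_i)(I+P_i)^{-1}f\big\rangle_\pi\le d+\frac{(n-1)\bar J}2 .
$$
The Cauchy-Schwarz inequality gives $\mathbb E|\bar X_n|^2\ge d^2/\{d+(n-1)\bar J/2\}$. Averaging over the trial chain proves the first assertion. The second follows from Theorem 1(i). ∎

**Proof of Corollary 1.** Let $g$ be the whole invariant mixture, and let $\beta_0$ be the weight of $g_0$ in it. The flow of the reversible ACMH step is a sum of four parts.

The independent and correlated parts are dominated by flows of mixture samplers for $g$. The part that draws from $g_0$ has density at most
$$
\beta_0g_0(x)g_0(z)\min\{w(x),w(z)\}\le\min\{\pi(x)g_0(z),\pi(z)g_0(x)\},
$$
which is the flow of the independent step for $g_0$. By Theorem 1(i), these three parts contribute at most $C$.

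Given the block, the component-wise part is symmetric, has marginals at most $\pi$, and changes only the coordinates in that block. Each such coordinate contributes at most 4, so this part contributes at most $4K$.

A random walk step proposes an increment whose mean squared length is at most $2.38^2K$. When it is composed with the reversible step, the inequality $|a+b|^2\le2|a|^2+2|b|^2$ completes the proof. ∎
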